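# The smallest inconsistency set of Bayes factors for linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of regressors is proportional to the sample size $n$, the usual Bayes factors select the wrong model on a set of alternatives. Priors have been ranked by the size of this inconsistency set.

We determine how small the set can be when each candidate model carries a single prior. Suppose that a model has $e^{nh}$ candidate submodels of a given dimension. Over all diffuse priors, the best worst-case rate of evidence against them is $J(\delta)-h$, where $J$ is an explicit function of the pseudo-distance $\delta$. The smallest inconsistency set is therefore $\{\delta: J(\delta)\le h\}$. For any design, a vanishing perturbation of the intrinsic priors attains this rate in all nested comparisons at once.

It follows that all inconsistency sets can be made empty in hierarchical analysis of variance, but that no diffuse priors achieve this in variable selection or clustering. When the number of clusters grows, all diffuse priors are inconsistent at every pseudo-distance. The usual priors on the model space do not remove the obstruction.

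## 1 Introduction

Bayesian model selection assigns one prior to each candidate model. The Bayes factor between two candidates is then the ratio of their Bayes factors against the intercept only model $M_0$.

Moreno, Serrano-Pérez and Torres-Ruiz (2025) consider five Bayes factors against $M_0$ when the number of regressors $p$ satisfies $n/p\to r>1$. Each one is inconsistent on a set of alternatives described by $r$ and a pseudo-distance $\delta$. After comparing these sets, the authors recommend the intrinsic priors. Their criterion raises two questions. Is an inconsistency set unavoidable? If so, what is the smallest one?

For the comparison with $M_0$ it can be avoided. Berger, Ghosh and Mukhopadhyay (2003) and Wang (2017) removed it in the analysis of variance by a suitable choice of the prior on the scale of the effects.

Model selection also compares the candidates with one another, and much less is known there. Moreno, Girón and Casella (2010) found a small inconsistency set for two nested models of dimensions proportional to $n$. However, their prior on the larger model is built around the smaller one. It changes from one comparison to the next, so such Bayes factors do not come from a single posterior distribution (see Liang et al., 2008).

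With one prior per model, Girón et al. (2010) and Wang and Maruyama (2016) obtained inconsistency thresholds that grow without bound with the distance from the sampling model to $M_0$. This resembles the conditional Lindley paradox, for which remedies in fixed dimension were proposed by Som, Hans and MacEachern (2016) and Porwal and Rodriguez (2024). All these results concern particular classes of priors, and we know of no earlier lower bound on the inconsistency set that holds for priors of arbitrary form.

We answer both questions. The answer depends on a quantity that is invisible in the comparison with $M_0$, namely the number $e^{nh}$ of candidate submodels of the given dimension. A single prior on the larger model has to compete with all of them, and its Bayes factor loses a factor $e^{nh}$, as in a Bonferroni correction.

Theorem 1 shows that no diffuse priors avoid this loss. The class of diffuse priors is wide. Under mild conditions on the design it contains the standard heavy-tailed priors, and also any priors that gather evidence against $M_0$ at least as fast as they do. Theorem 2 shows that nothing more needs to be lost, for any design and uniformly over all parameter values.

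The lower bound combines a counting argument from universal coding (Merhav and Feder, 1995) with the change of measure used in Stein's lemma. The construction builds on the idea of choosing a prior by maximizing a Hellinger affinity (Le Cam, 1986) or by an information projection (Grünwald, de Heide and Koolen, 2024). Those methods treat one pair of hypotheses. Here each prior must respond to all the others, and we obtain them together as a fixed point.

Section 2 sets out the models, and Section 3 the priors. Section 4 contains the main theorems, Section 5 treats posterior odds, and Section 6 concludes. The proofs are in the appendices.

## 2 The models

Let $E$ be the orthogonal complement of $\mathbf 1_n$ in $\mathbb R^n$. A model $M_\gamma$ is specified by the subspace $V_\gamma\subset E$ spanned by its centered regressors. It states that
$$
\mathbf y\sim N_n(\alpha\mathbf 1_n+\sigma\theta,\ \sigma^2\mathbf I_n),\qquad \theta\in V_\gamma .
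$$
We write $p_\gamma=\dim V_\gamma$, $\mathbf H_\gamma$ for the projection on $V_\gamma$, and $RSS_\gamma$ for the residual sum of squares. We put $\mathcal B_{\tau\gamma}=RSS_\tau/RSS_\gamma$, and write $\gamma\subset\tau$ when $V_\gamma\subset V_\tau$. The pseudo-distance from a sampling model to $M_\gamma$, normalized as in Moreno et al. (2010), is
$$
\delta_\gamma(\theta)=\|(\mathbf I-\mathbf H_\gamma)\theta\|^2/n .
$$

For each $n$, the candidates form a finite family $\mathfrak M$ of distinct subspaces. It contains $V_0=\{0\}$ and a full model $V_F$ in which all the others are nested. The dimension $k=p_F$ satisfies $\limsup k/n<1$, and $n$ is always large enough that $k\le n-2$. The main examples are the following.

- *Variable selection.* The candidates are the $2^k$ subsets of $k$ linearly independent centered regressors.
- *Clustering.* The observations come in $k+1$ groups. The candidates are the partitions of the groups into clusters with a common mean.
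- *Hierarchical analysis of variance.* In a replicated complete factorial design, the candidates are the sets of effects that contain all the margins of each of their interactions.

A *comparison* is a sequence of pairs $(\tau,\Gamma)$ indexed by $n$. Here $\tau$ is a candidate of dimension $p$, and $\Gamma$ is the set of all $N\ge1$ candidates of some dimension $i$ that are nested in $\tau$. We require that
$$
\frac np\to r\in(1,\infty),\qquad \frac ni\to s\in(r,\infty],\qquad \frac{\log N}{n}\to h\in[0,\infty].
$$
The comparison with $M_0$ has $s=\infty$ and $h=0$. Put $a=1/r-1/s$, $b=1-1/r$ and
$$
J(\delta)=\frac{a+b}{2}\log\Big(1+\frac{\delta}{a+b}\Big)-\frac a2\log\Big(1+\frac\delta a\Big).
$$
Since $J'(\delta)=b\delta/\{2(a+\delta)(a+b+\delta)\}$, the function $J$ increases strictly from $0$ to $\infty$.

## 3 Priors for the model parameters and Bayes factors

### 3.1 One prior for each model

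Each model $M_\gamma$ receives a prior $\sigma^{-1}d\alpha\,d\sigma\,\pi_\gamma(d\theta)$. Here $\pi_\gamma$ is an arbitrary probability measure on $V_\gamma$, which may depend on $n$ and on the whole family $\mathfrak M$. This is the invariant form of Bayarri et al. (2012).

Let $u$ be the centered data vector scaled to unit length. Its law $P_\theta$ is that of the direction of $z=\theta+Z$, where $Z$ is standard normal on $E$. Its density with respect to the uniform probability $du$ on the sphere is
$$
f_\theta(u)=\frac{\int_0^\infty t^{n-2}e^{-\|tu-\theta\|^2/2}\,dt}{\int_0^\infty t^{n-2}e^{-t^2/2}\,dt}. \tag{1}
$$
Integrating out $(\alpha,\sigma)$ shows that the Bayes factors are
$$
B_{\gamma0}=m_\gamma(u):=\int f_\theta(u)\,\pi_\gamma(d\theta),\qquad B_{\tau\gamma}=\frac{m_\tau(u)}{m_\gamma(u)} .
$$
In particular, each $m_\gamma$ is a probability density.

The *inconsistency set* $S$ of the priors in a comparison consists of the $\delta>0$ with the following property. There are $\gamma_n\in\Gamma$ and $\theta_n\in V_\tau$ such that $\delta_{\gamma_n}(\theta_n)\to\delta$, but $B_{\tau\gamma_n}$ does not tend to infinity in $P_{\theta_n}$-probability.

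### 3.2 Mixtures of $g$-priors

A mixture of $g$-priors takes $\theta\mid g\sim N(0,g\mathbf H_\gamma)$. All the Bayes factors in Moreno et al. (2025) have this form. Their intrinsic Bayes factor $B^{IP}$ corresponds to
$$
g=\frac{n}{(p_\gamma+2)\sin^2\varphi}\ge1,\qquad \varphi \text{ uniform on }(0,\pi/2),
$$
and we call these mixtures the intrinsic priors.

We say that the mixtures are *heavy-tailed* if $\Pr(g\ge G)\ge c/G$ for all $G\geq1$, with $c>0$ independent of $n$ and $\gamma$. This holds for the intrinsic priors and for the priors of Zellner and Siow (1980), Liang et al. (2008), Cui and George (2008) and Bayarri et al. (2012).

### 3.3 Diffuse and nondegenerate priors

Fix a comparison. For $\gamma\in\Gamma$, $L>0$ and $\kappa\ge0$, let
$$
\Theta_\gamma(L,\kappa)=\big\{\theta\in V_\gamma:\ \#\{\gamma'\in\Gamma:\delta_{\gamma'}(\theta)<L\}\le Ne^{-n\kappa}\big\}.
$$
These are the sampling models in $M_\gamma$ that lie far from most of its competitors. The priors have *spread* $(L,\kappa)$ if
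$$
\min_{\gamma\in\Gamma}\pi_\gamma\big(\Theta_\gamma(L,\kappa)\big)\ge e^{-o(n)}. \tag{2}
$$
All priors have spread $(L,0)$.

The priors are *diffuse* if they have spread $(L,\kappa)$ for all $L>0$ and all $0\le\kappa<h$. Thus diffuse priors do not exclude, at an exponential rate, the parameters that clearly distinguish a model from its competitors. When $h=0$, all priors are diffuse.

The priors are *nondegenerate* if they have spread $(L,\kappa)$ for some $L>0$ and some $\kappa>0$. Neither definition restricts the prior on the larger model $M_\tau$.

**Lemma 1.**

i) *Heavy-tailed mixtures of $g$-priors are diffuse in every comparison in clustering. The same holds in variable selection if the largest variance inflation factor is $e^{o(n)}$. In any family, the $g$-priors with a sufficiently large $g=g_n$ are diffuse in every comparison.*

ii) *Let $\tilde B_{\gamma0}$ be the Bayes factors of diffuse priors. Any priors that satisfy*
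$$
\sup_{\gamma\in\Gamma}\ \sup_{\theta\in V_\gamma}P_\theta\big(B_{\gamma0}<e^{-\varepsilon n}\tilde B_{\gamma0}\big)\to0\quad\text{for every }\varepsilon>0
$$
*are also diffuse.*

iii) *Consider variable selection with $s<\infty$. Suppose that the regressors $x_j$ have unit length and that the eigenvalues of their Gram matrix are at least a fixed $\lambda>0$. Write $\theta=\sum_j\beta_jx_j$. The priors are nondegenerate if, for some $\varepsilon>0$,*
$$
\min_{\gamma\in\Gamma}\pi_\gamma\big(\#\{j:|\beta_j|\ge\varepsilon\}\ge\varepsilon n\big)\ge e^{-o(n)} .
$$

iv) *In the setting of iii), the intrinsic priors satisfy (2) for all $L$ and all $\kappa<h$, even after $\Theta_\gamma(L,\kappa)$ is intersected with $\{\delta_0(\theta)\le C\}$ for a suitable constant $C$.*

*Proof.* See Appendix A.

By Markov's inequality, part iii) covers every $g$-prior with $g\ge1$. This includes the two remaining priors of Moreno et al. (2025), which have $g=n$ and $g=2n/(p_\gamma+1)$.

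## 4 Asymptotics

We first give the tool behind the optimal priors. It holds for each finite $n$, and it allows us to prescribe lower bounds for all the Bayes factors simultaneously.

**Lemma 2.** *Fix priors $\pi^0_\gamma$ and numbers $\rho_\gamma\in(0,1/2]$. Let $\Pi$ be the set of systems of priors with $\pi_\gamma\ge(1-\rho_\gamma)\pi_\gamma^0$ for all $\gamma$. Let $\psi_{\tau\gamma}(u)\ge0$ be measurable functions such that*
$$
\sum_{\gamma\in\mathfrak M}\int\psi_{\tau\gamma}\,m_\gamma\,du\le1 \tag{3}
$$
*for every $\tau$ and every system in $\Pi$. Then some system in $\Pi$ satisfies*
$$
P_\theta\Big(\sum_{\gamma\in\mathfrak M}\frac{\psi_{\tau\gamma}}{B_{\tau\gamma}}>\frac{2}{t\rho_\tau}\Big)\le\sqrt t\qquad\text{for all }\tau\in\mathfrak M,\ \theta\in V_\tau,\ t>0. \tag{4}
$$
*If a finite group of orthogonal maps of $E$ permutes the candidates, and $\pi^0$, $\rho$ and $\psi$ are equivariant, then the system can be chosen equivariant.*

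*Proof.* See Appendix B.

### 4.1 The smallest inconsistency set

For a given comparison, define
$$
S^*=\{\delta>0:\ J(\delta)\le h\}.
$$

**Theorem 1.** *Fix a comparison.*

i) *Let the priors be diffuse. For every $\delta>0$ and every real $x>J(\delta)-h$, there are $\gamma_n\in\Gamma$ and $\theta_n\in V_\tau$ such that*
$$
\delta_{\gamma_n}(\theta_n)\to\delta\qquad\text{and}\qquad P_{\theta_n}\big(B_{\tau\gamma_n}\le e^{nx}\big)\to1. \tag{5}
$$
*Moreover, $S\supset S^*$.*

ii) *Let the priors be nondegenerate. For every sufficiently small $\delta>0$, (5) holds with some $x<0$. Hence $S$ contains an interval $(0,\delta_1)$.*

*Proof.* See Appendix C.

The failure does not depend on unbounded signals. If (2) holds within a set $\{\delta_0(\theta)\le C\}$, as in Lemma 1 iv), then the sampling models in (5) can be taken at bounded pseudo-distance from $M_0$.

The next theorem shows that one system of priors attains the bound in all comparisons.

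**Theorem 2.** *Let $\mathfrak M$ be any family. Let $\pi^0_\gamma$ be the intrinsic priors, or any mixtures of $g$-priors whose mixing distribution lies on $[1,\infty)$ and depends on $\gamma$ only through $p_\gamma$. Let $\eta=\eta_n\to0$ with $n\eta/\log n\to\infty$. There are priors $\pi^*_\gamma\ge(1-1/n)\pi^0_\gamma$ whose Bayes factors $B^*$ have the following properties.*

i) *Take any comparison with $h<\infty$, and any $\gamma_n\in\Gamma$ and $\theta_n\in V_\tau$ with $\liminf\delta_{\gamma_n}(\theta_n)\ge\delta>0$. Then*
$$
P_{\theta_n}\big(B^*_{\tau\gamma_n}\ge e^{nx}\big)\to1\qquad\text{for every }x<J(\delta)-h .
$$
*Hence $S\subset S^*$ in every comparison.*

ii) *Fix $\varepsilon>0$. The following holds for all large $n$, uniformly over $\gamma\in\mathfrak M$, $\theta\in V_\gamma$ and $d\ge\varepsilon n$. If the set $T$ of candidates of dimension $p_\gamma+d$ that contain $\gamma$ is not empty, then*
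$$
\frac1{|T|}\sum_{\tau\in T}P_\theta\big(B^*_{\tau\gamma}>e^{-\eta d/4}\big)\le e^{-\eta d/9}.
$$

iii) *In a comparison, $B^*_{\tau\gamma_n}\to0$ in probability for all $\gamma_n\in\Gamma$ and all $\theta_n\in V_{\gamma_n}$ in each of these cases:*

- *$\tau$ is the full model;*
- *$i=0$;*
- *$\mathfrak M$ is variable selection with orthogonal regressors;*
- *$\log|\mathfrak M|=o(n\eta)$.*

iv) *Suppose that $\log|\mathfrak M|=o(n)$. Let $\tau_n$ and $\gamma_n$ be candidates of any dimensions, nested or not. If $\theta_n\in V_{\tau_n}$ and $\liminf\delta_{\gamma_n}(\theta_n)>0$, then $B^*_{\tau_n\gamma_n}\to\infty$ in probability.*

*Proof.* See Appendix D.

Parts ii) and iii) give consistency when the smaller model is true. In any family it holds against all but a vanishing fraction of the larger models, and in the cases listed it holds against each of them.

**Corollary 1.** *In any family and any comparison, $S^*$ is the smallest inconsistency set of diffuse priors. One system of diffuse priors attains it in all comparisons simultaneously.*

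*Proof.* By Lemma 1 i) we can take $\pi^0$ in Theorem 2 to be diffuse in every comparison. Then $\pi^*\ge\pi^0/2$ is diffuse too. Apply Theorem 1 i) and Theorem 2 i). ∎

### 4.2 The case $h=0$

The set $S^*$ is empty exactly when $h=0$.

**Corollary 2.** *Suppose that $\log|\mathfrak M|=o(n)$. There are priors within total variation distance $1/n$ of the intrinsic priors that are consistent under both models in every comparison, with empty inconsistency set. They also consistently prefer any true candidate to any candidate at positive limiting pseudo-distance, nested or not. This applies to hierarchical analysis of variance with any numbers of factors and levels.*

*Proof.* Apply Theorem 2 with $\eta=\{\log(n|\mathfrak M|)/n\}^{1/2}$. With $q$ factors we have $n\ge2^q$. A hierarchical model is a decreasing family of subsets of the factors, and there are at most $3^{\binom q{\lfloor q/2\rfloor}}$ of these (Hansel, 1966). Since $\binom q{\lfloor q/2\rfloor}\le 2^q/\sqrt q$, this number is $e^{o(n)}$. ∎

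### 4.3 The case $h>0$

Let $\phi(x)=-x\log x-(1-x)\log(1-x)$.

**Corollary 3.**

i) *In variable selection, $S^*=\{\delta>0: J(\delta)\le\phi(r/s)/r\}$. This set is nonempty if and only if $s<\infty$.*

ii) *In clustering, when the full model is compared with the models having a fixed number $j$ of clusters,*
$$
S^*=\Big\{\delta>0:\ \frac{(1+\delta)^r}{1+r\delta}\le j^2\Big\}.
$$

iii) *If instead $j\to\infty$, then $S^*=(0,\infty)$. All diffuse priors are then inconsistent at every pseudo-distance.*

*Proof.* In i), $N=\binom pi$, so $h=\phi(r/s)/r$. In ii) and iii), $j^{k+1-j}\le N\le j^{k+1}$. Thus $h=(\log j)/r$ and $s=\infty$ in ii), while $h=\infty$ in iii). ∎

Some restriction on the priors is needed in Theorem 1. Moreno et al. (2010) observed that consistency can be regained by letting the prior variance tend to zero, and the same happens here.

To see this, take the beta-prime mixing density (see Maruyama and George, 2011) proportional to $g^{\nu-1}(1+g)^{-(n-1-p_\gamma)/2}$, with $\nu=\lfloor n^{3/4}\rfloor$. A beta integral gives
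$$
B_{\tau\gamma}=\mathcal B_{\tau\gamma}^{-\nu}\prod_{j=1}^{\nu}\frac{n-1-p-2j}{n-1-i-2j}.
$$
Under $M_\gamma$, the quantity $\nu^{-1}\log B_{\tau\gamma}$ equals $-(c+o(1))n^{-1/4}+O_P(n^{-1/2})$, with $c=1/b-1/(a+b)>0$. At pseudo-distance $\delta>0$, it tends to $\log\{1+\delta/(a+b)\}>0$. So $S$ is empty. But these priors collapse onto $M_0$, since $g\to0$ in probability, and their evidence grows only subexponentially.

## 5 Posterior model probability

With prior model probabilities $w_\gamma>0$, the posterior odds of $M_\tau$ to $M_\gamma$ are $B_{\tau\gamma}w_\tau/w_\gamma$. One might hope that a multiplicity correction in $w$ would offset the loss $h$.

Consider the hierarchical uniform prior, which is uniform over dimensions and then over the models of each dimension (Scott and Berger, 2010; Moreno, Girón and Casella, 2015). It has $w_F/w_\gamma=N$, so it cancels the loss exactly in the comparisons with the full model. However, $w_\gamma/w_0=1/N$, and the same loss reappears in the comparison of $M_\gamma$ with $M_0$. The next theorem shows that this is a general fact.

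**Theorem 3.** *Let $n/k$ have a finite limit greater than one. Let the parameter priors be diffuse in every comparison, and let $w_0\ge e^{-Cn}$ for a constant $C$. Let $\delta>0$ be sufficiently small in variable selection, or arbitrary in clustering.*

*Then there are nested candidates $\gamma_n\subset\tau_n$ and parameters $\theta_n\in V_{\tau_n}$, with $\delta_{\gamma_n}(\theta_n)\to\delta$, such that*
$$
\frac{\Pr(M_{\tau_n}\mid\mathbf y)}{\Pr(M_{\gamma_n}\mid\mathbf y)}\to0
$$
*exponentially fast in $P_{\theta_n}$-probability.*

*Proof.* See Appendix E.

In variable selection the condition on $w_0$ holds for the uniform, Bernoulli and hierarchical uniform priors, and for all eight model priors compared by Berger, García-Donato and Pericchi (2026). The true model in Theorem 3 grows with $n$, so there is no conflict with posterior consistency results for a fixed true model.

## 6 Conclusion

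The inconsistency sets of Bayes factors have two different sources. Those found in the comparison with $M_0$, or in hierarchical analysis of variance, are due to the choice of prior. A perturbation of mass at most $1/n$ removes them. In variable selection and clustering there is also a part due to the number of candidates. No diffuse priors remove it, and it is exactly $S^*$.

This second part can be large. In variable selection with $r=2$ and $s=4$, the intrinsic prior built for one given pair of models is inconsistent only for $\delta$ below about $0.18$ (Moreno et al., 2010, Theorem 3). With one diffuse prior per model, the smallest possible set is
$$
S^*=\big\{\delta>0:(1+4\delta/3)^3\le16(1+4\delta)\big\}\approx(0,\,4.18].
$$

Our results have two limitations. First, the priors of Theorem 2 come from a fixed point argument, and we have no closed form for them. Second, outside the cases of Theorem 2 iii), consistency under the smaller model is proved against almost all larger models, and not against each one.

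## Appendix A. Proof of Lemma 1

**i)** Let $D$ be the largest variance inflation factor in variable selection, and let $D=n$ in clustering. In both problems there is a set $W$ of at most $n^2$ unit vectors with the following property. For any distinct $\gamma,\gamma'\in\Gamma$, some $w\in W$ satisfies $w\perp V_{\gamma'}$ and $\|\mathbf H_\gamma w\|^2\ge1/D$.

In variable selection, choose $j\in\gamma\setminus\gamma'$, and let $w$ be the normalized residual of $x_j$ on all the other regressors. Then $\|\mathbf H_\gamma w\|\ge\langle w,x_j\rangle/\|x_j\|\ge D^{-1/2}$.

In clustering, $\gamma'$ does not refine $\gamma$, because they are distinct and have the same number of clusters. So two observations $l,l'$ lie in one cluster of $\gamma'$ and in different clusters of $\gamma$, containing $n_1$ and $n_2$ observations. Let $w$ be the difference of the $l$th and $l'$th coordinate vectors, divided by $\sqrt2$. Then $\|\mathbf H_\gamma w\|^2=(1/n_1+1/n_2)/2\ge1/n$.

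For such a $w$ we have $n\delta_{\gamma'}(\theta)\ge\langle\theta,w\rangle^2$. Given $g$, the variable $\langle\theta,w\rangle$ is normal with variance at least $g/D$. Hence
$$
\Pr\big(\langle\theta,w\rangle^2<nL\mid g\big)\le(nLD/g)^{1/2}.
$$
If $g\ge4n^5LD$, a union bound shows that with probability at least $1/2$ we have $\delta_{\gamma'}(\theta)\ge L$ for all $\gamma'\ne\gamma$. Heavy tails give these values of $g$ probability at least $e^{-o(n)}$. Since $Ne^{-n\kappa}\ge1$ eventually when $\kappa<h$, (2) follows.

For an arbitrary family, let $\theta=\sqrt g\,\mathbf H_\gamma Z$. The minimum of $\delta_{\gamma'}(\theta)$ over the other candidates of dimension $p_\gamma$ is almost surely positive and is proportional to $g$. For $g_n$ large enough it exceeds $n$ with probability at least $1/2$, for every $\gamma$. This proves i).

**ii)** Let $\theta\in V_\gamma$, and compute the sums of squares from $z=\theta+Z$. The event
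$$
\Omega=\{\|Z\|^2\le2n,\ RSS_\gamma\ge bn/2\}
$$
has probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$. On $\Omega$ we have $RSS_\gamma\le2n$ and
$$
n\delta_{\gamma'}(\theta)/2-2n\le RSS_{\gamma'}\le2n\delta_{\gamma'}(\theta)+4n .
$$

Fix $L$ and $\kappa<h$, and put $K=4(L+2)/b$ and $L'=4K+5$. Let $A$ be the event that at most $Ne^{-n\kappa}$ models $\gamma'\in\Gamma$ have $RSS_{\gamma'}\le K\,RSS_\gamma$. It depends only on $u$. On $\Omega$, the event $A$ occurs if $\theta\in\Theta_\gamma(L',\kappa)$, and it fails if $\theta\notin\Theta_\gamma(L,\kappa)$.

Therefore, for each $\varepsilon>0$, all large $n$ and all $\gamma\in\Gamma$,
$$
\pi_\gamma\big(\Theta_\gamma(L,\kappa)\big)+e^{-cn}\ \ge\ \int_Am_\gamma\,du\ \ge\ e^{-\varepsilon n}\int_{A\cap\{m_\gamma\ge e^{-\varepsilon n}\tilde m_\gamma\}}\tilde m_\gamma\,du\ \ge\ \tfrac12e^{-\varepsilon n}\,\tilde\pi_\gamma\big(\Theta_\gamma(L',\kappa)\big).
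$$
Since $\varepsilon$ is arbitrarily small, (2) holds for $\pi$. This proves ii).

**iii)** The eigenvalue condition gives
$$
n\delta_{\gamma'}(\theta)\ge\lambda\sum_{j\in\gamma\setminus\gamma'}\beta_j^2. \tag{6}
$$
Suppose that $I=\{j:|\beta_j|\ge\varepsilon\}$ has at least $\varepsilon n$ elements, and let $q=1-r/s>0$. For $\gamma'$ uniform on $\Gamma$, the variable $|I\setminus\gamma'|$ is hypergeometric with mean $|I|(q+o(1))$. It falls $t|I|$ below its mean with probability at most $e^{-2t^2|I|}$ (Hoeffding, 1963).

Thus, for large $n$, $|I\setminus\gamma'|\ge q|I|/2$ for all but a fraction $e^{-n\varepsilon q^2/3}$ of $\Gamma$. By (6), $\theta\in\Theta_\gamma(\lambda\varepsilon^3q/2,\ \varepsilon q^2/3)$. This proves iii).

**iv)** Fix $G>s$. The intrinsic prior probability of $G\le g\le2G$ has a positive limit. Given such a $g$, each $\beta_j$ with $j\in\gamma$ is normal with variance at least $G$, so $|\beta_j|<G^{1/4}$ with probability at most $G^{-1/4}$.

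With conditional probability at least $1/2-o(1)$, therefore, at most $2nG^{-1/4}$ of these coefficients are that small and $\delta_0(\theta)\le4G$. In that case (6) shows that $\delta_{\gamma'}(\theta)<L$ forces $|\gamma\setminus\gamma'|\le\xi n$, where
$$
\xi=2G^{-1/4}+L/(\lambda G^{1/2}).
$$
For $\xi\le1/2$ there are at most $e^{2n\phi(\xi)}$ such $\gamma'$. It remains to choose $G$ so large that $2\phi(\xi)<h-\kappa$. ∎

## Appendix B. Proof of Lemma 2

**Bounded parameters.** Fix $R>0$. Let $\mathcal C$ be the set of systems $\nu=(\nu_\gamma)$, where $\nu_\gamma$ is a probability measure on $\{\theta\in V_\gamma:\|\theta\|\le R\}$. This set is convex and weakly compact. Write $f_{\nu_\gamma}=\int f_\theta\,\nu_\gamma(d\theta)$, and define
$$
m^\nu_\gamma=(1-\rho_\gamma)m^0_\gamma+\rho_\gamma f_{\nu_\gamma},\qquad q^\nu_\tau=\sum_\gamma\psi_{\tau\gamma}m^\nu_\gamma,\qquad \Phi(\nu,\mu)=\sum_\tau\int\big(q^\nu_\tau f_{\mu_\tau}\big)^{1/2}du .
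$$
By (3), $\int q^\nu_\tau\,du\le1$. Taking every $\nu_\gamma$ to be the point mass at $0$ shows that $\psi_{\tau\gamma}$ and $\psi_{\tau\gamma}m^0_\gamma$ are integrable.

For $\|\theta\|\le R$, the function $f_\theta(u)$ is jointly continuous and lies between two positive constants. By dominated convergence, $\Phi$ is continuous on $\mathcal C\times\mathcal C$. It is also concave in $\mu$.

We use the theorem of Fan (1952) and Glicksberg (1952): a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space into itself, has a fixed point. Applied to $\nu\mapsto\arg\max\Phi(\nu,\cdot)$, it gives a $\nu$ that maximizes $\Phi(\nu,\cdot)$ over $\mathcal C$.

In the equivariant case, apply the theorem to the equivariant elements of $\mathcal C$. For equivariant $\nu$, averaging $\mu$ over the group does not decrease $\Phi(\nu,\mu)$, by concavity. So the fixed point again maximizes over all of $\mathcal C$.

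Now fix $\tau$ and $\theta\in V_\tau$ with $\|\theta\|\le R$. Move $\mu_\tau$ from $\nu_\tau$ towards the point mass at $\theta$, leaving the other components fixed. The derivative of $\Phi(\nu,\mu)$ cannot be positive. Hence
$$
\int\big(q^\nu_\tau/f_{\nu_\tau}\big)^{1/2}f_\theta\,du\le\int\big(q^\nu_\tau f_{\nu_\tau}\big)^{1/2}du\le1,
$$
where the last step is the Cauchy–Schwarz inequality. Since $m^\nu_\tau\ge\rho_\tau f_{\nu_\tau}$, we obtain
$$
\mathbb E_\theta\Big[\Big(\sum_\gamma\psi_{\tau\gamma}\,m^\nu_\gamma/m^\nu_\tau\Big)^{1/2}\Big]\le\rho_\tau^{-1/2}. \tag{7}
$$

**Removing the bound.** Let $R\to\infty$ along a sequence on which every $\nu_\gamma$ converges vaguely to a measure of mass at most one.

Almost every $u$ has $c=\|\mathbf H_Fu\|<1$. For $\theta\in V_F$ we then have $\|tu-\theta\|^2\ge(1-c)(t^2+\|\theta\|^2)$. By (1), the function $\theta\mapsto f_\theta(u)$ vanishes at infinity on $V_F$. Consequently $m^\nu_\gamma(u)$ converges almost everywhere to the corresponding expression for the limit measure, which is positive.

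By Fatou's lemma, the limit measures satisfy (7) for every $\theta\in V_\tau$. For these limits, each measure $(1-\rho_\gamma)\pi^0_\gamma+\rho_\gamma\nu_\gamma$ has mass in $[1/2,1]$. Normalizing them gives a system in $\Pi$, and multiplies each ratio in (7) by at most $2$. Equivariance is preserved throughout. Markov's inequality now gives (4). ∎

## Appendix C. Proof of Theorem 1

Put $c(L)=(\sqrt{1+L}-1)^2/17$. We prove the following claim.

*If the priors have spread $(L,\kappa)$, with $\kappa\le c(L)$ and $J(\delta)<c(L)$, then (5) holds for every $x>J(\delta)-\kappa$.*

Write $c=c(L)$, $J=J(\delta)$ and $\Theta_\gamma=\Theta_\gamma(L,\kappa)$. Choose $\varepsilon>0$ with $J+3\varepsilon<\min(c,\,x+\kappa)$.

**Step 1. The data nearly identify the submodel.** A $K$-Lipschitz function of $Z$ has variance at most $K^2$, and it falls $t$ below its mean with probability at most $e^{-t^2/(2K^2)}$ (Boucheron, Lugosi and Massart, 2013).

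Let $\theta\in V_\gamma$ with $\delta_{\gamma'}(\theta)\ge L$, and compute the sums of squares from $z=\theta+Z$. Each $RSS^{1/2}$ is 1-Lipschitz. So $RSS_{\gamma'}^{1/2}-RSS_\gamma^{1/2}$ is 2-Lipschitz, and its mean is at least
$$
(n-2-i+nL)^{1/2}-(n-1-i)^{1/2}\ \ge\ \sqrt n\,(\sqrt{1+L}-1)-1 .
$$
Hence, for large $n$,
$$
P_\theta(RSS_{\gamma'}\le RSS_\gamma)\le e^{-2nc}. \tag{8}
$$

Let $A_\gamma$ be the event that at most $2Ne^{-n\kappa}$ models $\gamma'\in\Gamma$ have $RSS_{\gamma'}\le RSS_\gamma$. It depends only on $u$. For $\theta\in\Theta_\gamma$, at most $Ne^{-n\kappa}$ models have $\delta_{\gamma'}(\theta)<L$. Applying (8) and Markov's inequality to the number of the remaining models with $RSS_{\gamma'}\le RSS_\gamma$ gives
$$
P_\theta(A_\gamma^c)\le e^{-n(2c-\kappa)}\le e^{-nc}.
$$
Moreover,
$$
\sum_{\gamma\in\Gamma}\mathbf 1_{A_\gamma}\le2Ne^{-n\kappa}. \tag{9}
$$
Indeed, among the models for which $A_\gamma$ occurs, take one with the largest $RSS_\gamma$. All of them are included in its count.

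**Step 2. At some null point the Bayes factor is very rarely large.** Since $m_\tau$ is a probability density, (9) shows that some $\gamma=\gamma_n\in\Gamma$ has $\int_{A_\gamma}m_\tau\,du\le2e^{-n\kappa}$.

Average over $\pi_\gamma$ conditioned on $\Theta_\gamma$. On the event $B_{\tau\gamma}>e^{nx}$ we have $m_\gamma<e^{-nx}m_\tau$, so
$$
\int P_\theta\big(B_{\tau\gamma}>e^{nx}\big)\,\pi_\gamma(d\theta\mid\Theta_\gamma)\ \le\ e^{-nc}+\frac{e^{-nx}}{\pi_\gamma(\Theta_\gamma)}\int_{A_\gamma}m_\tau\,du\ \le\ e^{-nc}+e^{-n(x+\kappa)+o(n)} .
$$
For large $n$ there is therefore a $\theta^0\in\Theta_\gamma$ with
$$
P_{\theta^0}\big(B_{\tau\gamma}>e^{nx}\big)\le e^{-n(J+2\varepsilon)}. \tag{10}
$$

**Step 3. Passage to the alternative.** Put $v_2=(a+b)/(a+b+\delta)<1$ and $v_1=v_2(1+\delta/a)$. On $E$, consider the laws $P=N(\theta^0,\mathbf I)$ and
$$
Q=N\big(\theta^0,\ \mathbf H_\gamma+v_1(\mathbf H_\tau-\mathbf H_\gamma)+v_2(\mathbf I-\mathbf H_\tau)\big).
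$$
We have $av_1+bv_2=a+b$. By the law of large numbers, in $Q$-probability,
$$
\frac1n\log\frac{dQ}{dP}\ \to\ \frac a2(v_1-1-\log v_1)+\frac b2(v_2-1-\log v_2)=J .
$$
Together with (10), this gives
$$
Q\big(B_{\tau\gamma}>e^{nx}\big)\le Q\Big(\frac{dQ}{dP}>e^{n(J+\varepsilon)}\Big)+e^{-n\varepsilon}\to0 .
$$

Now $Q$ is a mixture of sampling models in $M_\tau$. Indeed, take independent vectors
$$
\zeta\sim N\big(0,(1-v_2)\mathbf H_\gamma\big),\qquad \xi\sim N\big(0,(\delta/a)(\mathbf H_\tau-\mathbf H_\gamma)\big),
$$
also independent of $Z$, and set $\theta=v_2^{-1/2}(\theta^0+\zeta)+\xi\in V_\tau$. Then $v_2^{1/2}(\theta+Z)$ has law $Q$.

The Bayes factor is scale invariant, so the mean of $P_\theta(B_{\tau\gamma}>e^{nx})$ over this random $\theta$ tends to zero. Also $\delta_\gamma(\theta)=\|\xi\|^2/n\to\delta$ in probability, and $\|\zeta\|^2\le n$ with probability tending to one. We may therefore select values $\theta_n$ that satisfy (5), and they have $\delta_0(\theta_n)$ bounded whenever $\delta_0(\theta^0)$ is bounded. This proves the claim.

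**Step 4. Conclusion.** For i), choose $\kappa\in[0,h)$, or $\kappa=0$ if $h=0$, such that $x>J(\delta)-\kappa$. Then choose $L$ with $c(L)>\max\{\kappa,J(\delta)\}$ and apply the claim.

If $J(\delta)<h$ we may take $x<0$, so that the Bayes factor tends to zero and $\delta\in S$. If $J(\delta)=h$, take such sequences for values increasing to $\delta$. A diagonal selection from them shows that $\delta\in S$.

For ii), spread $(L,\kappa)$ implies spread $(L,\kappa')$ with $\kappa'=\min\{\kappa,c(L)\}>0$. Apply the claim to any $\delta$ with $J(\delta)<\kappa'$. ∎

## Appendix D. Proof of Theorem 2

**Construction.** Let $\rho_\gamma=n^{-1}e^{-\eta p_\gamma}$. For candidates $\gamma\subsetneq\tau$, put $d=p_\tau-p_\gamma$ and $\ell=n-1-p_\tau$. Let $N_{\tau\gamma}$ be the number of candidates of dimension $p_\gamma$ contained in $\tau$. Let $U_{\tau\gamma}$ be the number of candidates of dimension $p_\tau$ that contain $\gamma$.

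To measure evidence against the smaller model, define
$$
C_{\tau\gamma}=\int_0^\infty\frac{(1+g)^{\ell/2}}{(1+g\mathcal B_{\tau\gamma})^{(d+\ell)/2}}\,\frac{dg}{(1+g)^2}.
$$
This is the Bayes factor of Cui and George built for this one pair. For $\theta\in V_\gamma$, the direction of $(\mathbf I-\mathbf H_\gamma)z$ is uniform on the sphere of $E\cap V_\gamma^\perp$. On that sphere, the first factor in the integral is the density of the direction of a $N(0,\mathbf I+g(\mathbf H_\tau-\mathbf H_\gamma))$ vector. Hence $\mathbb E_\theta C_{\tau\gamma}=1$, and for every prior on $M_\gamma$,
$$
\int C_{\tau\gamma}\,m_\gamma\,du=1. \tag{11}
$$

To measure evidence against the larger model, let $A_{\tau\gamma}$ be the event that the $F$ statistic of the pair is at most $\sqrt2$. Let $\mathsf F_{d,\ell}$ denote a central $F$ variable, and put $\omega_{\tau\gamma}=\Pr(\mathsf F_{d,\ell}\le1/\sqrt2)$. Define
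$$
D_{\tau\gamma}=\frac{\mathbf 1_{A_{\tau\gamma}}}{\omega_{\tau\gamma}+\rho_\tau}.
$$
Under a $g$-prior on $M_\tau$, the statistic is distributed as $(1+g)\mathsf F_{d,\ell}$. Under $\pi^0_\tau$ we have $g\ge1$. So every prior $\pi_\tau\ge(1-\rho_\tau)\pi^0_\tau$ satisfies
$$
\int D_{\tau\gamma}\,m_\tau\,du\le1. \tag{12}
$$

For any two candidates, set
$$
\psi_{\tau\gamma}=\frac1{3n}\Big(\frac{C_{\tau\gamma}}{N_{\tau\gamma}}+\frac{C_{F\gamma}}{N_{F\gamma}}+\frac{D_{\gamma\tau}}{U_{\gamma\tau}}\Big).
$$
The three terms are present only when $\gamma\subsetneq\tau$, $\gamma\ne F$ and $\tau\subsetneq\gamma$, respectively.

By (11) and (12), for each dimension of $\gamma$, each term contributes at most $1/(3n)$ to the sum in (3). There are fewer than $n$ dimensions, so (3) holds. Let $\pi^*$ be the system given by Lemma 2.

With orthogonal regressors, permutations of the normalized regressors extend to orthogonal maps of $E$ that fix $V_F^\perp$. All the objects above are equivariant under this group, and we choose $\pi^*$ equivariant.

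**i)** Take $t=1/n$ in (4). For every $\tau$ and every $\theta\in V_\tau$, with probability at least $1-n^{-1/2}$, we have
$$
B^*_{\tau\gamma}\ge\frac{e^{-n\eta}}{6n^3}\,\frac{C_{\tau\gamma}}{N_{\tau\gamma}}\ \ \text{for all }\gamma\subsetneq\tau,\qquad B^*_{\tau\gamma}\ge\frac{e^{-n\eta}}{6n^3}\,\frac{C_{F\gamma}}{N_{F\gamma}}\ \ \text{for all }\gamma\ne F. \tag{13}
$$
Under $P_\theta$, the statistic $\mathcal B_{\tau\gamma}$ is distributed as $X/(X+Y)$, where $X\sim\chi^2_\ell$ and $Y\sim\chi^2_d(n\delta_\gamma(\theta))$ are independent. It decreases stochastically with the noncentrality. Along the sequences in i), therefore,
$$
\mathcal B_{\tau\gamma}\le\frac b{a+b+\delta}+o_P(1).
$$
Restricting the integral that defines $C_{\tau\gamma}$ to $[g,g+1/n]$ gives, for each fixed $g>0$,
$$
\frac1n\log C_{\tau\gamma}\ge\frac b2\log(1+g)-\frac{a+b}2\log\Big(1+\frac{gb}{a+b+\delta}\Big)-o_P(1). \tag{14}
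$$
At $g=\delta/a$, the right side is $J(\delta)-o_P(1)$. Since $N_{\tau\gamma}=N$ and $\eta\to0$, the first bound in (13) proves i).

**ii)** Both $d$ and $\ell$ are at least a fixed multiple of $n$. Chi-square tail bounds give a $c>0$ such that, for large $n$ and all $\theta\in V_\gamma$,
$$
\omega_{\tau\gamma}\le e^{-cn}\le\rho_\tau,\qquad P_\theta(A_{\tau\gamma}^c)\le e^{-cn}. \tag{15}
$$
Apply (4) with $\gamma$ as the true model and $t=e^{-\eta d/4}$. Keep only the third term of $\psi_{\gamma\tau}$ for $\tau\in T$. For these $\tau$ we have $U_{\tau\gamma}=|T|$ and $\rho_\tau/\rho_\gamma=t^4$. So, with probability at least $1-\sqrt t$,
$$
\frac1{|T|}\sum_{\tau\in T}\mathbf 1_{A_{\tau\gamma}}B^*_{\tau\gamma}\le12\,n\,t^3 .
$$
On this event, the fraction of $\tau\in T$ for which $A_{\tau\gamma}$ occurs and $B^*_{\tau\gamma}>t$ is at most $12nt^2$. Taking expectations gives
$$
\frac1{|T|}\sum_{\tau\in T}P_\theta(B^*_{\tau\gamma}>t)\le\sqrt t+12nt^2+e^{-cn}.
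$$
Since $\eta\to0$ and $\eta d/\log n\to\infty$, the right side is at most $e^{-\eta d/9}$ for large $n$. This proves ii).

**iii)** By ii), each individual probability is at most $|T|e^{-\eta d/9}$. This tends to zero if $\tau=F$, where $|T|=1$. It also tends to zero if $\log|\mathfrak M|=o(n\eta)$.

With orthogonal regressors, the permutations of the regressors outside $\gamma$ fix $\theta\in V_\gamma$ and act transitively on $T$. By equivariance, all the terms of the average in ii) are equal, so each tends to zero.

Finally, let $i=0$. For every $t>0$, (12) and (15) give
$$
P_0(B^*_{\tau0}>t)\le P_0(A_{\tau0}^c)+\frac1t\int_{A_{\tau0}}m^*_\tau\,du\le e^{-cn}+\frac{2\rho_\tau}{t}\to0 .
$$
This proves iii).

**iv)** It suffices to consider subsequences along which $(k-p_{\gamma_n})/n\to a\ge0$ and $1-k/n\to b>0$. Since $\theta_n\in V_F$, inequality (14) holds for $C_{F\gamma_n}$, with any finite $\delta>0$ not exceeding $\liminf\delta_{\gamma_n}(\theta_n)$.

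The constant on its right side is positive at $g=\delta/a$ if $a>0$, and at any $g>0$ if $a=0$. Since $N_{F\gamma_n}=e^{o(n)}$, the second bound in (13) proves iv). ∎

## Appendix E. Proof of Theorem 3

Fix an integer $K\ge2$, and let $p_l=\lfloor lk/K\rfloor$ for $0\le l\le K$. For $l\ge1$, let $J_l$ and $h_l$ refer to the comparison of a candidate of dimension $p_l$ with its submodels of dimension $p_{l-1}$. They do not depend on which candidate is chosen.

In variable selection, Stirling's formula gives
$$
\sum_{l=1}^Kh_l=\lim\frac1n\log\frac{k!}{\prod_l(p_l-p_{l-1})!}=\Big(\lim\frac kn\Big)\log K .
$$
Choose $K$ so that this sum exceeds $C+2$, and let $\delta$ be so small that $\sum_lJ_l(\delta)<1$. In clustering, take $K=2$ and any $\delta>0$. Then $h_2=\infty$, as in Corollary 3.

In both cases there are real numbers $x_l>J_l(\delta)-h_l$ with $\sum_lx_l\le-C-1$.

Start from $\tau^K=F$, and apply Theorem 1 i) successively for $l=K,\dots,1$. Step $l$ gives a submodel $\tau^{l-1}\subset\tau^l$ of dimension $p_{l-1}$ and a parameter $\theta^l\in V_{\tau^l}$, both depending on $n$, such that
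$$
\delta_{\tau^{l-1}}(\theta^l)\to\delta,\qquad P_{\theta^l}\big(B_{\tau^l\tau^{l-1}}\le e^{nx_l}\big)\to1 .
$$
The chain ends at $\tau^0=0$, so the prior odds telescope:
$$
\sum_{l=1}^K\Big(x_l+\frac1n\log\frac{w_{\tau^l}}{w_{\tau^{l-1}}}\Big)=\sum_{l=1}^Kx_l+\frac1n\log\frac{w_F}{w_0}\le-1 .
$$
For each $n$, choose an $l$ whose term is at most $-1/K$, and put $(\tau_n,\gamma_n,\theta_n)=(\tau^l,\tau^{l-1},\theta^l)$. Since $K$ is fixed, $\delta_{\gamma_n}(\theta_n)\to\delta$, and the posterior odds are at most $e^{-n/K}$ with probability tending to one. ∎
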